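# A short proof of the lifting theorem for nondecomposable solutions to group equations

Claude

*Autonomous unpublished manuscript*

**Abstract** This note is concerned with the simultaneous lifting theorem of Jach, Köppe and Weismantel. For a bounded integer program and a subspace inequality that is tight at a feasible integer point, the theorem derives lifting coefficients from the irreducible solutions of a group equation. We prove it by showing that a nearest violating point of the bounded group relaxation already has an irreducible displacement. No decomposition into irreducible solutions is needed. The proof includes the converse for this relaxation, and it leads to a separation algorithm whose number of operations is polynomial in the number of variables and the group order.

**Keywords:** group relaxation – irreducible group solutions – simultaneous lifting

## 1 Introduction

The group approach to integer programming goes back to Gomory (1965, 1969) and replaces linear equations by an equation in a finite abelian group. We use a version that retains the bounds on the variables. Let

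$$P=\operatorname{conv}\{\,x\in\mathbb Z^n : Ax=b,\ 0\le x\le u\,\},$$

where $A=(a^1,\dots,a^n)\in\mathbb Z^{m\times n}$, $b\in\mathbb Z^m$ and $u\in\mathbb Z^n$. Given $d\in\mathbb Z^m_{>0}$, we write $[v]$ for the class of $v\in\mathbb Z^m$ in $G_d=\mathbb Z_{d_1}\times\dots\times\mathbb Z_{d_m}$. The *bounded group relaxation* is

$$X_d=\{\,x\in\mathbb Z^n : [Ax]=[b],\ 0\le x\le u\,\}.$$

Every linear inequality that holds on $X_d$ is valid for $P$.

**Definition 1.** A *solution* is a vector $h\in\mathbb Z_+^{G_d}$ with $\sum_{g\in G_d}h_g\,g=0$. A nonzero solution $h$ is *irreducible*, or *nondecomposable*, if $0$ and $h$ are the only solutions $h'\le h$.

For $S\subseteq N=\{1,\dots,n\}$, let $P_S$ be the set of integer points of $P$ that vanish outside $S$. Suppose that $\pi_S^\top x_S\le\pi_0$ holds on $P_S$. We call $y\in\mathbb R^{N\setminus S}$ a *lifting vector* if

$$\pi_S^\top x_S+y^\top x_{N\setminus S}\le\pi_0 \tag{1}$$

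is valid for $P$.

The main theorem of Jach et al. (2006, Theorem 12) describes a polyhedron of lifting vectors in terms of irreducible solutions, provided that the given inequality is tight at some $x^*\in P_S$. We recall the four stages of their proof. For a feasible integer point $x$, they

1. map $x-x^*$ to a solution and write this solution as a sum of irreducible ones;
2. distribute each number $|x_i-x_i^*|$ over the summands, which amounts to filling in an integer table with prescribed row and column sums for each group element;
3. check that the resulting preimages lie in one orthant and hence respect the bounds;
4. add the inequalities belonging to these preimages.

We know of no other published proof of this theorem, but one can be assembled from two standard results. The first is the sign-compatible decomposition into Graver basis elements (Graver, 1975; see Hemmecke et al., 2010, Sections 2.2 and 3.2), applied to the lattice $\{z\in\mathbb Z^n:[Az]=0\}$. The second is the transfer of factorizations to zero-sum sequences (see Geroldinger and Zhong, 2020, Proposition 4.6). These two results contain the work of stages 1 and 2.

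In section 2 we prove the theorem from the definitions, without these two stages. The tool is the familiar choice of a nearest point. The closest earlier argument known to us is the proximity proof of Eisenbrand and Weismantel (2019, Lemmas 5 and 6 and Theorem 7). We borrow from it the minimization of the $\ell_1$-distance, the list of signed columns, and the pair of points $x^*+w$, $x-w$. Chen et al. (2026, Lemma 3.3) argue similarly. In those papers the reference point is known to be optimal for a linear program. Here the optimality of $x^*$ is the assertion to be proved, and we apply minimality to both points of the pair instead.

Section 3 turns the proof into a separation algorithm. The lifting theorem does not depend on that section.

## 2 Simultaneous lifting using a nearest violating point

We begin with the map of Jach et al. (2006, Definition 11).

**Definition 2.** The *group image* of $z\in\mathbb Z^n$ is the vector $f_d(z)\in\mathbb Z_+^{G_d}$ with components

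$$f_d(z)_g=\sum_{i\,:\,[\operatorname{sgn}(z_i)a^i]=g}|z_i|.$$

We read this definition as a count. The *steps* of $z$ are $|z_i|$ copies of the signed unit vector $\operatorname{sgn}(z_i)e^i$ for each $i$, and a step $s$ carries the *label* $[As]$. There are $\|z\|_1$ steps, their sum is $z$, and $f_d(z)_g$ of them have label $g$. Adding the labels gives

$$\sum_{g\in G_d} f_d(z)_g\,g=[Az]. \tag{2}$$

The last sentence of the next theorem is Theorem 12 of Jach et al. (2006). The equivalence expresses the exactness asserted in their Remark 13.

**Theorem 3.** *Let $\pi_S^\top x_S\le\pi_0$ be valid for $P_S$ and tight at $x^*\in P_S$. For any $d\in\mathbb Z^m_{>0}$, put*

$$
\begin{aligned}
T_d&=\{\,z\in\mathbb Z^n : 0\le x^*+z\le u,\ f_d(z)\text{ is an irreducible solution}\,\},\\
\tilde Q_d&=\{\,y\in\mathbb R^{N\setminus S} : \pi_S^\top z_S+y^\top z_{N\setminus S}\le0\ \ \forall z\in T_d\,\}.
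\end{aligned}
$$

*Then $y\in\tilde Q_d$ if and only if (1) holds on $X_d$. In particular, every $y\in\tilde Q_d$ is a lifting vector.*

*Proof.* Put $c=(\pi_S,y)$, so that $c^\top x^*=\pi_0$. Call $x$ *violating* if $x\in X_d$ and $c^\top x>\pi_0$. If $y\notin\tilde Q_d$, then $c^\top z>0$ for some $z\in T_d$, and $x^*+z$ is violating by (2).

Conversely, suppose that violating points exist. Choose one, $x=x^*+z$, with $\|z\|_1$ minimal. Then $c^\top z>0$, and $f_d(z)$ is a nonzero solution by (2). We show that it is irreducible, which gives $z\in T_d$ and $y\notin\tilde Q_d$.

Otherwise there is a solution $h\le f_d(z)$ other than $0$ and $f_d(z)$. For each $g$, pick $h_g$ steps of $z$ with label $g$. The sum $w$ of all picked steps satisfies $[Aw]=0$. From $x^*$, the picked steps lead to $x^*+w$ and the unpicked steps lead to $x-w$. Both points lie componentwise between $x^*$ and $x$, so both belong to $X_d$. Each uses fewer than $\|z\|_1$ steps, so neither is violating. Hence

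$$c^\top x=c^\top(x^*+w)+c^\top(x-w)-c^\top x^*\le\pi_0+\pi_0-\pi_0=\pi_0,$$

a contradiction. □

**Remark 4.** The original proof needs a complete decomposition of a group image, and preimages of the summands that fit together. In the proof above, $h$ need not be irreducible, and any choice of steps with the right labels will do. The only fact used in place of stage 2 is that $h_g$ objects can be picked from a collection of at least $h_g$ objects. Stages 3 and 4 are needed for just two points.

It is important to minimize over $X_d$, because the two auxiliary points may lie outside $P$.

**Example 5.** We take the binary knapsack equation

$$x_1+2x_2+3x_3+4x_4+5x_5=9$$

from Jach et al. (2006, Example 14), with $x^*=(0,0,0,1,1)$, the inequality $x_4+x_5\le2$, and $d=3$. For $y=(1,-1,1)$, the feasible point $x=(1,0,1,0,1)$ has value $3$ and is violating. The steps of $x-x^*$ are $e^1,e^3,-e^4$, with labels $1,0,2$. Picking $w=e^3$ gives

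$$x^*+w=(0,0,1,1,1),\qquad x-w=(1,0,0,0,1).$$

Both points lie in $X_3\setminus P$, and their values are $3$ and $2$. The first is a nearest violating point. It supplies the constraint $y_3\le0$ of $\tilde Q_3$, which excludes $y$.

## 3 Separation of group irreducibles

In their conclusions, Jach et al. (2006) ask for a separation procedure for $\tilde Q_d$. By the proof of Theorem 3, it suffices to find a nearest violating point. We use classical dynamic programming over the group (Gomory, 1965; Shapiro, 1968), with an additional index for the distance.

**Algorithm 6.**

Input: the data of Theorem 3 and a rational vector $c=(\pi_S,y)$.

Output: a vector $z\in T_d$ with $c^\top z>0$, or the answer $y\in\tilde Q_d$.

1. For $g\in G_d$ and $0\le k\le|G_d|$, set $F_0(g,k)=0$ if $(g,k)=(0,0)$, and $F_0(g,k)=-\infty$ otherwise.
2. For $j=1,\dots,n$ and all such $g,k$, compute
$$F_j(g,k)=\max\{\,F_{j-1}(g-[ta^j],\,k-|t|)+c_jt : t\in\mathbb Z,\ |t|\le k,\ 0\le x_j^*+t\le u_j\,\}.$$
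3. If $F_n(0,k)\le0$ for all $k$, answer $y\in\tilde Q_d$. Otherwise take the least $k$ with $F_n(0,k)>0$, trace back the maximizing values $t=z_j$, and return $z$.

**Theorem 7.** *Algorithm 6 separates over $\tilde Q_d$ with $O(n|G_d|^3)$ arithmetic operations, comparisons and group operations. For binary variables, $O(n|G_d|^2)$ operations suffice.*

*Proof.* By induction on $j$, the entry $F_j(g,k)$ is the maximum of $\sum_{i\le j}c_iz_i$ over all integers $z_1,\dots,z_j$ with

$$\sum_{i\le j}[z_ia^i]=g,\qquad \sum_{i\le j}|z_i|=k,\qquad 0\le x_i^*+z_i\le u_i\quad(i\le j).$$

Thus, if $z$ is returned, then $x^*+z$ is a nearest violating point, and the proof of Theorem 3 shows that $z\in T_d$.

It remains to see that a vector is returned whenever some $z\in T_d$ has $c^\top z>0$. We use the usual pigeonhole argument, as in Jach et al. (2006, Theorem 4). Let $g_1,\dots,g_k$ be the labels of the steps of $z$. The $k$ sums $g_1+\dots+g_i$ are distinct, because a repetition would give a nonempty proper block with sum zero, contrary to irreducibility. Hence $k\le|G_d|$ and $F_n(0,k)\ge c^\top z>0$.

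Finally, there are $O(n|G_d|^2)$ entries. Each is a maximum over at most $2|G_d|+1$ values of $t$, and over at most two in the binary case. □

**Conclusions.** For an inequality that is tight at $x^*$, a nearest violating point of $X_d$ differs from $x^*$ by a vector with irreducible group image. This observation proves the lifting theorem, and it allows a violated constraint of $\tilde Q_d$ to be found without a database of irreducible solutions. We have not tested the algorithm computationally.
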